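# Learning to Stabilize with Bounded Inputs: One Controller for Linear Systems of Unknown Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unknown linear system that is driven by unbounded noise, observed through noisy outputs, and controlled with bounded inputs. When the system has eigenvalues on the unit circle, a learning controller that keeps the state bounded in mean square was, to our knowledge, available only in dimension one. We give one for every stabilizable and detectable system of spectral radius at most one. The `Steer-or-Refute` policy is deterministic and is told only the numbers of inputs and outputs. Suppose the noise is a martingale difference sequence with bounded conditional moments of order $p\ge2$, and the largest Jordan block on the unit circle has size $\nu$. We prove that the state satisfies $\sup_t\mathbb E|x_t|^r<\infty$ for every $r<(p-1)/\nu$. For $r>(p-1)/\nu$ no controller can guarantee this, even if it knows the system and sees the state.

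## 1 Introduction

Can an unknown linear system be stabilized by an actuator of limited strength? The usual guarantees for learning-based control let the input grow with the state, so that errors made during learning can later be undone quickly. If inputs are bounded and noise is not, the state makes arbitrarily large excursions, and each one takes a long time to reverse.

Only one class of systems is in question. A strictly stable system needs no control, and an exponentially unstable one cannot be held by bounded inputs. Between them lie the systems of spectral radius one, such as oscillators and chains of integrators. For these, Siriya, Zhu, Nešić and Pu [18] proved mean-square boundedness of a learning controller when the state is scalar and the noise is Gaussian. They pointed out that multi-dimensional results were missing, and obtained high-probability bounds under additional assumptions [19]. Mean-square boundedness in higher dimensions remained open.

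The obstacle is that no fixed estimation accuracy suffices. An error $\varepsilon$ in the transition matrix outweighs the input once the state exceeds $1/\varepsilon$. Moreover, every system in the class is arbitrarily close to one that bounded inputs cannot stabilize. The controller must therefore gain accuracy faster than its own mistakes enlarge the state.

### 1.1 Motivation

Eigenvalues on the unit circle arise whenever a quantity accumulates, as inventory, stored energy, velocity and position do. The corresponding actuators saturate. A time-uniform moment bound controls the expected cost at every time, including on the rare runs in which learning goes badly, which a high-probability bound leaves out.

### 1.2 Contributions

First, we construct a single policy that uses only outputs and needs no knowledge of the system, its order, or the noise. The noise may be degenerate, heavy-tailed and dependent on the past. The system need not be identifiable.

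Second, we show that the policy bounds all moments of order $r<(p-1)/\nu$. In particular, it achieves mean-square boundedness whenever $p>2\nu+1$, for any positive input bound. An elementary lower bound shows that, apart from the endpoint, knowing the system would not enlarge this range.

Third, we show that the same policy keeps the state bounded under adversarial disturbances of finite energy, and that its expected work per step is bounded when $p>2$.

The analysis exploits a gap. Over $L$ steps, inputs can add up to order $L$, whereas noise adds up to a smaller power of $L$ at every frequency. The policy can thus tolerate model errors far above the noise level. An optimistic model that still fails must be so wrong that only a few such failures can occur.

### 1.3 Related Work

**Bounded control of known systems.** Without noise, stabilizable systems of spectral radius at most one can be stabilized by bounded feedback [21]. Ramponi et al. [15] ask when this remains possible under unbounded noise. They prove mean-square boundedness for $\nu=1$ with a sufficiently large input bound. Later work allows any input bound [6] or output feedback [10], again for $\nu=1$. The threshold $r<p-1$ for scalar processes with negative drift is due to Pemantle and Rosenthal [14].

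**Adaptive control with saturation.** The closest results are [18, 19] and their extension to nonlinear systems [20]. They observe the state and inject random excitation, and their multi-dimensional guarantees hold with a prescribed probability. Earlier work, such as [2], treats saturation in deterministic settings.

**Learning to stabilize.** Universal stabilization goes back to Mårtensson [12], and finite-time guarantees appear in [7, 8]. These controllers use inputs that grow with the state.

**Optimism and falsification.** Optimistic model selection is standard in linear control [1]. Keeping a model until the data contradict it is the principle behind unfalsified control [17] and consistent model chasing [9]. We count refutations with the determinant argument that bounds the eluder dimension of linear classes [16]. Montanari, Scarsini and Perchet [13] stabilize queues by bounding pathwise the number of rounds in which an optimistic estimate is inaccurate, and we separate rounds in the same way. Their exceptional rounds add a constant to the backlog, while ours can multiply the state. Our scaling of unit roots is familiar from time series analysis [5].

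## 2 The Model

The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^d$ satisfy
$$
x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad y_t=C_*x_t+v_t,\qquad |u_t|\le1 .
$$
Any other positive input bound reduces to this one by rescaling $B_*$. The controller knows $m$ and $d$, and chooses $u_t$ from $y_0,\dots,y_{t-1}$. All signals vanish at negative times, and $w_0:=x_0$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Logarithms are in base two.

**System class.** We assume that $(A_*,B_*)$ is stabilizable, $(A_*,C_*)$ is detectable, and $A_*$ has spectral radius at most one. Under nondegenerate Gaussian noise these are the classical necessary conditions, even for a known system (see [15] for the last). If the spectral radius is below one, every bounded input gives bounded $p$-th moments. We therefore assume it equals one, and let $\nu\ge1$ be the size of the largest Jordan block with eigenvalue on the unit circle.

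**Noise.** The sequence $\xi_t=(w_t,v_t)$ is adapted to a filtration $(\mathcal F_t)$. For some unknown $p\ge2$ and $\sigma\ge1$,
$$
\mathbb E|\xi_0|^p\le\sigma^p,\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\xi_t|^p\mid\mathcal F_{t-1}]\le\sigma^p\quad(t\ge1).\tag{1}
$$

### 2.1 Stability Objective

For $r>0$, we ask that $\sup_{t\ge0}\mathbb E|x_t|^r<\infty$. The case $r=2$ is mean-square boundedness.

### 2.2 Lower Bound via Heavy-Tailed Noise

A shock of size $j$ can take order $j$ steps to cancel, and meanwhile the state can grow to order $j^\nu$. This limits every controller.

**Theorem 1.** *For every system in the class and every $r>(p-1)/\nu$, there is i.i.d. process noise satisfying (1) under which every input process with $|u_t|\le1$ has $\sup_t\mathbb E|x_t|^r=\infty$.*

Appendix A contains the proof.

## 3 `Steer-or-Refute` Policy

**Predictive models.** A *model* is a tuple $M=(A,B,C,G)$ of real matrices, of some order $n'$, such that $F=A-GC$ is nilpotent. Given any input-output data, its state and residual are
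$$
z_t=\sum_{j=1}^{n'}F^{j-1}(Bu_{t-j}+Gy_{t-j}),\qquad e_t=y_t-Cz_t .\tag{2}
$$
Since $F^{n'}=0$, the identities
$$
z_{t+1}=Az_t+Bu_t+Ge_t,\qquad y_t=Cz_t+e_t\tag{3}
$$
hold however the data were generated. For $h\ge n'$, let $\phi_t$ stack the $h$ inputs and outputs preceding time $t$. Then $e_t=y_t-\theta(M)\phi_t$ for a matrix $\theta(M)$ with $hd(d+m)$ entries.

**Size of a model.** A model *of size $h$* has order at most $h$ and comes with a complex change of basis $P$ such that
$$
PAP^{-1}=\operatorname{diag}(\Lambda e^N,A_-).
$$
The coordinates of the first block are grouped into *chains*, with positions $0,1,\dots$ in each chain. The matrix $N$ sends each basis vector to the next one in its chain, and the last one to zero. The matrix $\Lambda$ is diagonal, unitary and constant on each chain. We require that:

- $P,P^{-1},B,C,G$ have operator norm at most $2^h$, and $\|A_-\|_{\rm op}\le1-2^{-h}$;
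- distinct eigenvalues of $\Lambda$ are at least $2^{-h}$ apart;
- $B_\lambda B_\lambda^*\succeq2^{-h}I$ for each eigenvalue $\lambda$ of $\Lambda$, where $B_\lambda$ consists of the rows of $PB$ at position $0$ of the chains with eigenvalue $\lambda$.

A model of size $h$ also has every larger size.

**Lemma 1.** *If $(A_*,C_*)$ is observable, there is $G_*$ such that $M_*=(A_*,B_*,C_*,G_*)$ is a model of some size $h_*$. For this model, $x_t-z_t$ and $e_t$ are fixed linear combinations of $\xi_t,\dots,\xi_{t-n}$, with coefficients of operator norm $2^{O(h_*^2)}$.*

**Scaled norms.** Write $Pz=(z^\circ,z^-)$ according to the two blocks. Let the diagonal matrix $D_\ell$ multiply position $j$ of each chain by $\ell^{-j}$. Define
$$
|z|_\ell=|D_\ell z^\circ|+|z^-|,\qquad W_{s,t}=\max_{\lambda\in\{1\}\cup\operatorname{spec}\Lambda}\ \max_{s\le i<t}\Big|\sum_{j=s}^i\lambda^{-j}e_j\Big|,
$$
with $W_{s,s}=0$. Let $\nu_M\le h$ be the length of the longest chain, or $1$ if there is none.

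**Lemma 2 (Growth and steering).** *There is an absolute constant $c_0\ge1$ such that, with $\kappa=2^{c_0h^2}$, every model of size $h$ satisfies the following for all integers $\ell\ge1$.*

*(i) $|\theta(M)|\le\kappa$, $\ |z|_\ell\le\kappa|z|$, and $|z|\le\kappa\ell^{\nu_M-1}|z|_\ell$.*

*(ii) For $s\le t\le s+\ell$, every solution of (3) obeys*
$$
|z_t|_\ell\le\kappa\Big(|z_s|_\ell+\sum_{j=s}^{t-1}|u_j|+W_{s,t}\Big).
$$
*The same holds with $|D_\ell z^\circ|$ in place of $|z|_\ell$ on both sides.*

*(iii) If $\ell\ge\kappa$, there are real inputs $u_s,\dots,u_{s+\ell-1}$ that give $z^\circ_{s+\ell}=0$ when the residuals vanish. Those minimizing $\sum|u_t|^2$ satisfy $|u_t|\le\kappa|D_\ell z_s^\circ|/\ell$.*

**Testing a model.** A *test* of a sequence $e=(e_1,\dots,e_L)$ is a linear functional
$$
g(e)=j^{-4/5}\operatorname{Re}\Big(a^*\sum_{t=L-j+1}^L\lambda^te_t\Big),
$$
where $1\le j\le L$, $\lambda^{8L}=1$, and $a$ is a complex unit vector. Put $\|e\|=\max_g g(e)$.

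Bernstein's inequality says that a polynomial $Q$ of degree at most $L$ has $\max|Q'|\le L\max|Q|$ on the unit circle. Hence $\max|Q|$ is at most twice the maximum over the $8L$-th roots of unity. Every interval is a difference of two suffixes. So for every $|\lambda|=1$ and every interval $I$ within the last $j$ indices,
$$
\Big|\sum_{t\in I}\lambda^te_t\Big|\le4j^{4/5}\|e\|.\tag{4}
$$

**The policy.** The policy tracks recent outputs through $\mu_t=\max\{|y_t|,\mu_{t-1}/2\}$, with $\mu_{-1}=0$. It runs in *cycles*, the first starting at time $0$. A cycle passes through *levels* $k=1,2,\dots$ until it ends. Level $k$ uses
$$
h=\lceil k^{1/5}\rceil,\quad L=2^{k^3},\quad K=2^{\lceil k^{5/2}\rceil},\quad Y=2^{\lceil k^{11/4}\rceil},\quad b_i=4^{-k(k+1-i)}L .
$$
We add the subscript $k$ when needed. The level consists of at most $k$ *attempts* of $L$ steps each. Let $e^{(i)}(M)$ be the residuals of $M$ during attempt $i$. If attempt $i$ starts at time $s$, it proceeds as follows.

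1. **Select.** Choose a model $M_i$ of size $h$ whose own state satisfies $|z_s|_L\le b_i$, and such that $|g_j(e^{(j)}(M_i))|\le K$ for every test $g_j$ stored at this level. If there is none, apply zero input for $L$ steps and go to step 3.
2. **Steer.** Use consecutive blocks of lengths $L/2,L/4,\dots$, for as long as the length is at least $K^{11}$. In each block apply the least-energy inputs of Lemma 2(iii) for $M_i$, computed from its state at the start of the block. Apply zero input after the last block. *Abort*, by applying zero for the rest of the attempt, if the prescribed inputs do not exist, would violate $|u_t|\le1$, or would raise the attempt's total $\sum|u_t|$ above $2^kb_i$.
3. **Stop or refute.** If $\mu_{s+L-1}\le Y$, end the cycle and start a new one at level 1. Otherwise, if a model was selected, store a test $g_i$ attaining $\|e^{(i)}(M_i)\|$.

After $k$ unsuccessful attempts the policy moves to level $k+1$. Stored tests are discarded whenever a level is left. All choices range over semialgebraic sets, and we fix semialgebraic, hence Borel, selection rules.

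Step 1 is the optimistic step. Among the surviving models, it takes one according to which the state is within reach. Lemmas 1 and 2 are proved in Appendix B.

## 4 Moment Bound

We bound the length of a cycle and then deduce the moment bound. Until Theorem 2, assume that $(A_*,C_*)$ is observable. Level $k$ begins $S_k=\sum_{j<k}jL_j$ steps after the start of its cycle.

**Attempts with a small residual.** A model does not have to be correct to be useful.

**Lemma 3.** *Let $k$ exceed an absolute constant. If attempt $i$ selects $M_i$ and $\|e^{(i)}(M_i)\|\le K^2$, then $|y_t|\le Y$ during the last $K^{11}$ steps of the attempt.*

**The number of refutations.** Selected models pass earlier tests at tolerance $K$, while a failed model violates a new test at tolerance $K^2$. This cannot happen $k$ times. From here on, $z_t$, $e_t$ and $W_{s,t}$ refer to $M_*$ unless stated otherwise.

**Lemma 4.** *There is $k_0$, polynomial in $h_*,m,d$, with the following property. Suppose a cycle starts at time $s$ and reaches level $k\ge k_0$. It ends during that level if*
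$$
\mu_{s-1}+W_{s,s+S_k}\le S_k\tag{G1}
$$
*and, on each of the $k$ time windows scheduled for that level,*
$$
\|e^{(i)}(M_*)\|\le K.\tag{G2}
$$

**The noise.** Second moments are enough to make (G2) likely.

**Lemma 5.** *If $L$ is a power of two and $0\le t_0<t-n$, then*
$$
\mathbb E\big[\|(e_t,\dots,e_{t+L-1})\|^2\mid\mathcal F_{t_0}\big]\le2^{O(h_*^2)}\sigma^2 .
$$

**The length of a cycle.** Let $\tau_s$ be the length of the cycle starting at time $s$, with $\tau_s=0$ if none starts then. Put $Z_s=1+\mu_{s-1}+\sum_{j=0}^n|\xi_{s-j}|$.

**Proposition 1.** *For each $q\in(1,p)$ there is $\Xi$ such that, for all $s,j\ge0$,*
$$
\mathbb P(\tau_s>j\mid\mathcal F_s)\le\frac{\Xi Z_s^p}{(1+j)^q},\qquad
\mathbb E[W^p_{s,s+(\tau_s\wedge j)}\mid\mathcal F_s]\le\Xi Z_s^p,\qquad
\mathbb E[Z_s^p\mathbf 1\{\tau_s>0\}]\le\Xi .
$$
*For fixed $p$ and $q$, $\log\Xi$ is at most polynomial in $h_*,m,d,\log\sigma$.*

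**Final moment bound.** Summing over the possible starting times of the current cycle gives the main result.

**Theorem 2.** *For every system in the class of Section 2, every noise satisfying (1), and every $0<r<(p-1)/\nu$, the `Steer-or-Refute` policy satisfies*
$$
\sup_{t\ge0}\mathbb E|x_t|^r<\infty .
$$
*For observable systems and fixed $p,r,\nu$, the supremum is at most $\exp(\operatorname{poly}(h_*,m,d,\log\sigma))$.*

Two further properties follow from the same estimates.

**Proposition 2 (Adversarial disturbances).** *In place of (1), suppose that $|\sum_{t\in I}\lambda^t\xi_t|\le\sigma|I|^{4/5}$ for all intervals $I$ and all $|\lambda|=1$. Then $\sup_t|x_t|<\infty$. The hypothesis holds in particular when $\sum_t|\xi_t|^2\le\sigma^2$.*

**Proposition 3 (Computation).** *If (1) holds with $p>2$, the expected number of operations in the first $T$ steps is $O(T)$. An operation is real arithmetic, a comparison, or the extraction of a real root of a univariate polynomial.*

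Appendix C proves all statements of this section.

## 5 Conclusion, Limitations and Open Directions

One deterministic output-feedback policy with bounded inputs stabilizes every stabilizable and detectable linear system of spectral radius at most one. It attains the range of moments available to a controller that knows the system, except possibly the endpoint.

The policy is not practical. Its attempt lengths make the constants enormous, including the one in Proposition 3. Exponential dependence on the dimension is unavoidable in related black-box problems [7], but we do not know the right dependence here. We also leave open the endpoint $r=(p-1)/\nu$, and whether certainty-equivalent least squares can achieve the same range of moments.

## A Lower Bound via Heavy-Tailed Noise

### A.1 Proof of Theorem 1

By the Jordan form, $\|A_*^j\|_{\rm op}=O(j^{\nu-1})$, and some real vector $b$ has $|A_*^jb|\ge j^{\nu-1}$ for all large $j$. Fix $p<\alpha<r\nu+1$. Take $x_0=0$, $v_t=0$ and $w_t=\eta_tb$ for $t\ge1$. Here the $\eta_t$ are i.i.d. and symmetric, with $\mathbb P(|\eta_t|>a)=a^{-\alpha}$ for $a\ge1$. Then (1) holds.

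The inputs contribute at most $c_1j^\nu$ to $|x_{2j}|$. The noise contributes $X=\sum_{t=1}^{2j}A_*^{2j-t}w_t$. For independent symmetric vectors $X_t$, Lévy's inequality [11, Proposition 2.3] states that $\mathbb P(\max_t|X_t|>a)\le2\mathbb P(|\sum_tX_t|>a)$. Hence, for large $j$,
$$
\mathbb P(|X|>2c_1j^\nu)\ge\tfrac12\mathbb P\big(\max_{t\le j}|\eta_t|>2c_1j\big)\ge c_2j^{1-\alpha}.
$$
It follows that $\mathbb E|x_{2j}|^r\ge c_1^rc_2j^{r\nu+1-\alpha}\to\infty$. ∎

## B `Steer-or-Refute` Policy

### B.1 Proof of Lemma 1

By observability and pole placement, some real $G_*$ makes $F=A_*-G_*C_*$ nilpotent. A Jordan block with eigenvalue $\lambda\ne0$ is similar to $\lambda e^N$ on one chain. A matrix of spectral radius below one is similar to a strict contraction. These two facts give $P$.

In this basis, the left eigenvectors for a unit eigenvalue $\lambda$ are the nonzero vectors supported on position $0$ of its chains. Stabilizability says that none of them annihilates $PB_*$, so $B_\lambda$ has full row rank. All size conditions therefore hold for large $h_*$.

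Subtracting (3) from the system equation gives
$$
x_{t+1}-z_{t+1}=F(x_t-z_t)+w_{t+1}-G_*v_t .
$$
Thus $x_t-z_t=\sum_{j=0}^{n-1}F^j(w_{t-j}-G_*v_{t-1-j})$ and $e_t=C_*(x_t-z_t)+v_t$. The coefficient bound follows from $\|F\|_{\rm op}\le4^{h_*+1}$ and $n\le h_*$. ∎

### B.2 Proof of Lemma 2

Part (i) follows from the definitions, since $\theta(M)$ consists of the blocks $CF^{j-1}B$ and $CF^{j-1}G$ for $j\le h$, each of rank at most $h$.

**Growth.** Let $B^\circ$ and $G^\circ$ be the rows of $PB$ and $PG$ in the first block. The matrix $\Lambda$ commutes with $N$ and $D_\ell$, and $D_\ell ND_\ell^{-1}=N/\ell$. Therefore
$$
D_\ell z^\circ_t=e^{(t-s)N/\ell}\Lambda^{t-s}D_\ell z_s^\circ+\sum_{j=s}^{t-1}e^{(t-1-j)N/\ell}\Lambda^{t-1-j}D_\ell(B^\circ u_j+G^\circ e_j).\tag{5}
$$
On $[0,1]$, the function $x\mapsto e^{xN}$ has operator norm and total variation at most $3$. This bounds the initial term and the input terms. The partial sums of $\Lambda^{-j}D_\ell G^\circ e_j$ are at most $2^{O(h)}W_{s,t}$, as one sees coordinate by coordinate. Summation by parts then bounds the residual terms by $2^{O(h)}W_{s,t}$.

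For the second block, put $\varrho=1-2^{-h}$. Then
$$
|z_t^-|\le\varrho^{t-s}|z_s^-|+4^h\sum_{j=s}^{t-1}\varrho^{t-1-j}(|u_j|+|e_j|).\tag{6}
$$
Since $|e_j|\le2W_{s,t}$ for $s\le j<t$, part (ii) follows.

**The Gramian.** Put $R_j=\Lambda^je^{jN/\ell}D_\ell B^\circ$ and $\Gamma_\ell=\ell^{-1}\sum_{j=0}^{\ell-1}R_jR_j^*$. Let $B_0$ be $B^\circ$ with all rows outside position $0$ set to zero. Replacing $D_\ell B^\circ$ by $B_0$ changes $\Gamma_\ell$ by at most $2^{O(h)}/\ell$.

After this replacement, split the matrix into blocks according to the eigenvalues of $\Lambda$. For $\lambda\ne\lambda'$, the partial sums of $(\lambda\overline{\lambda'})^j$ are at most $2^{h+1}$. Summation by parts bounds the corresponding block by $2^{O(h)}/\ell$. Each diagonal block is a Riemann sum, within $2^{O(h)}/\ell$ of the same block of
$$
\int_0^1e^{xN}B_0B_0^*e^{xN^*}dx .
$$
Let $\zeta$ be supported on the chains with eigenvalue $\lambda$. Let $\zeta_j$ list its entries at position $j$, with zeros for chains that are too short. The quadratic form of the integral at $\zeta$ is
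$$
\int_0^1\Big|\sum_{j<h}\frac{x^j}{j!}\zeta_j^*B_\lambda\Big|^2dx\ \ge\ 2^{-O(h^2)}\sum_j|\zeta_j^*B_\lambda|^2\ \ge\ 2^{-O(h^2)}|\zeta|^2 .
$$
The first inequality uses the Hilbert matrix $(1/(i+j+1))_{0\le i,j<h}$. Its determinant is $2^{-O(h^2)}$ by Cauchy's formula and its norm is at most $h$, so its least eigenvalue is at least $2^{-O(h^2)}$. For $c_0$ large, we conclude that $\Gamma_\ell\succeq2^{-O(h^2)}I$ whenever $\ell\ge\kappa$, with an implied constant independent of $c_0$.

**Steering.** By (5), the least-energy complex inputs giving $z^\circ_{s+\ell}=0$ are
$$
u_{s+\ell-1-j}=-\ell^{-1}R_j^*\Gamma_\ell^{-1}e^N\Lambda^\ell D_\ell z_s^\circ .
$$
They satisfy the stated bound. The condition $z^\circ=0$ says that $z$ lies in the stable subspace of the real matrix $A$, which is closed under conjugation. The unique least-energy solution is therefore real. ∎

## C Moment Bound

At level $k$ we have $\kappa=2^{O(k^{2/5})}$. We write $O^*(a)$ for a quantity bounded by $\kappa^ca$ with $c$ absolute. Such a quantity is at most $2^ka$ for large $k$. Also $L_{k-1}\le S_k\le k^2L_{k-1}$ for $k\ge2$, and $\log b_1=k^3-2k^2$. So for $k$ above an absolute constant,
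$$
K^2L^{4/5}\le b_1,\qquad 2^kS_k\le b_1,\qquad \kappa\le K^{11}\le L/4,\qquad 2^k(2K^{11})^h\le Y.\tag{7}
$$

### C.1 Proof of Lemma 3

In this proof all quantities refer to $M_i$, and $s$ is the start of the attempt. A block of length $\ell$ lies within the last $2\ell$ steps. By (4), the quantity $W$ over that block is at most $8K^2\ell^{4/5}$.

We show by induction over blocks that the attempt is not aborted. Note that $|D_{\ell/2}z^\circ|\le2^h|D_\ell z^\circ|$. By Lemma 2(iii), the inputs in the first block have size $O^*(b_i/L)=O^*(4^{-k})\le1$.

At the end of a completed block of length $\ell$, linearity shows that $z^\circ$ equals the response to that block's residuals alone. Lemma 2(ii) then gives
$$
|D_\ell z^\circ|=O^*(K^2\ell^{4/5}).\tag{8}
$$
The next block therefore uses inputs of size $O^*(K^2\ell^{-1/5})=O^*(K^{-1/5})\le1$. Summing over blocks, the total input is $O^*(b_i+K^2L^{4/5})\le2^kb_i$. This completes the induction.

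Let $\ell_0\in[K^{11},2K^{11})$ be the length of the last block. Exactly $\ell_0$ steps with zero input follow it. Let $t$ be one of them. Since $K^2\le\ell_0^{1/5}$, (8) and Lemma 2(ii) give $|D_{\ell_0}z_t^\circ|=O^*(\ell_0)$.

By (4), $|e_{t-a}|\le4(\ell_0+a)$ for $0\le a\le t-s$. Also $\varrho^{t-s}|z_s^-|\le\varrho^{L/2}L\le1$. So (6) gives $|z_t^-|=O^*(\ell_0)$. Finally, (3), Lemma 2(i) and (7) yield $|y_t|=O^*(\ell_0^h)\le Y$. ∎

### C.2 Proof of Lemma 4

Take $k\ge h_*^5$, so that $M_*$ has size $h$, and take $k$ above an absolute constant. Suppose that all $k$ attempts are unsuccessful. Let $s_i=s+S_k+(i-1)L$.

**The true model stays eligible.** Since $|y_{s-j}|\le2^{j-1}\mu_{s-1}$, (2) gives
$$
|z_s|\le2^{O(h_*^2)}(1+\mu_{s-1}).\tag{9}
$$
By (G1), Lemma 2 and (7), $|z_t|_L=O^*(S_k)\le b_1$ for $s\le t\le s_1$.

Suppose $|z_{s_i}|_L\le b_i$. Whichever model is selected, attempt $i$ uses total input at most $2^kb_i$. By (G2), (4) and Lemma 2(ii), for $s_i\le t\le s_{i+1}$,
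$$
|z_t|_L\le\kappa\big(b_i+2^kb_i+4KL^{4/5}\big)\le4^kb_i=b_{i+1}.
$$
By induction, $M_*$ meets the first condition of step 1 at every attempt. It meets the second by (G2). Hence every attempt selects some model $M_i$.

**Every selected model is refuted.** For $s\le t<s_{k+1}$ we have $|z_t|_L\le b_{k+1}=L$. By (G1), (G2) and (4), also $|e_t|\le L$. Hence $|y_t|$ and $\mu_t$ are at most $L^{h+1}$ throughout this period.

If $\|e^{(i)}(M_i)\|\le K^2$, Lemma 3 would give
$$
\mu_{s_{i+1}-1}\le\max\{Y,\,2^{-K^{11}}L^{h+1}\}=Y,
$$
and the cycle would end. Therefore $g_i(e^{(i)}(M_i))>K^2$ for every $i\le k$.

**Counting.** Residuals are affine in $\theta$. So there are vectors $\gamma_j$ of dimension $hd(d+m)$ such that, for every model $M$ of size $h$,
$$
g_j(e^{(j)}(M))-g_j(e^{(j)}(M_*))=\langle\gamma_j,\theta(M_*)-\theta(M)\rangle .
$$
Since $S_k\ge h$, the regressors involved use only data from the current cycle. Thus $|\gamma_j|\le L\max_t|\phi_t|\le L^{h+3}$.

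Put $\Delta_i=\theta(M_*)-\theta(M_i)$. By Lemma 2(i), (G2) and step 1,
$$
|\Delta_i|\le2L,\qquad \langle\gamma_i,\Delta_i\rangle\ge K^2-K,\qquad |\langle\gamma_j,\Delta_i\rangle|\le2K\quad(j<i).
$$
Let $V_i=L^{-2}I+\sum_{j<i}\gamma_j\gamma_j^\top$. Then $\Delta_i^\top V_i\Delta_i\le4kK^2$. By Cauchy–Schwarz,
$$
\frac{\det V_{i+1}}{\det V_i}=1+\gamma_i^\top V_i^{-1}\gamma_i\ge\frac{(K^2-K)^2}{4kK^2}\ge K .
$$
Multiplying over $i$ and bounding the eigenvalues of $V_{k+1}$ gives
$$
K^k\le(1+kL^{2h+8})^{hd(d+m)} .
$$
Taking logarithms, $k^{7/2}=O(d(d+m)k^{17/5})$. This is false once $k$ exceeds an absolute constant times $(d+m)^{20}$. ∎

### C.3 Proof of Lemma 5

Take all expectations conditionally on $\mathcal F_{t_0}$. Let $\eta_1,\dots,\eta_\ell$ be consecutive noise vectors from times after $t_0$. For $|\lambda|=1$ and $i\le\ell$,
$$
\Big|\sum_{j=1}^i\lambda^j\eta_j\Big|^2\le\sum_{j=1}^\ell|\eta_j|^2+2\sum_{a=1}^{\ell-1}\max_{i'\le\ell}\Big|\sum_{j=a+1}^{i'}\langle\eta_j,\eta_{j-a}\rangle\Big| .
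$$
For each $a$, the inner sum is a martingale whose increments have second moment at most $\sigma^4$. By Doob's inequality its expected maximum is at most $2\sigma^2\sqrt\ell$. So the supremum of the left side over $\lambda$ and $i$ has expectation at most $5\sigma^2\ell^{3/2}$.

Now take a window of $L$ noise vectors after $t_0$. Apply this bound to its last $\ell$ entries, for each power of two $\ell\le L$. A suffix of length in $(\ell/2,\ell]$ is a difference of two prefixes of those entries. The expected squared test norm of the window is therefore at most
$$
\sum_\ell20\sigma^2\ell^{3/2}(\ell/2)^{-8/5}=O(\sigma^2).
$$
By Lemma 1, the window of residuals is a sum of linear images of $n+1$ such windows. The triangle inequality completes the proof. ∎

### C.4 Proof of Proposition 1

Fix $q'\in(\max\{q,p/2\},p)$. The symbol $\lesssim$ hides a factor of at most $(2^{h_*^2}\sigma)^c$, where $c$ depends only on $p$ and $q$. Write $\tau=\tau_s$, and let $\mathbb E_s,\mathbb P_s$ denote conditioning on $\mathcal F_s$. The event $\{\tau>j\}$ is determined by the outputs before time $s+j$.

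**Stopped noise.** For martingale differences $X_l$ and $p\ge2$, the Burkholder–Rosenthal inequality [4, Theorem 21.1] gives
$$
\mathbb E\max_i\Big|\sum_{l\le i}X_l\Big|^p\le c_p\,\mathbb E\Big[\Big(\sum_l\mathbb E[X_l^2\mid\text{past}]\Big)^{p/2}+\sum_l|X_l|^p\Big].
$$
Expand $e_t=\sum_{a=0}^nH_a\xi_{t-a}$ as in Lemma 1. Noise from times at most $s$ contributes $\lesssim Z_s$ to $W_{s,s+(\tau\wedge j)}$. The rest is bounded by the maxima of the martingales with increments $\mathbf 1\{\tau>l\}\lambda^{-l}H_a\xi_{s+l}$, for $1\le l<j$. There are at most $(n+1)^2$ pairs $(\lambda,a)$. We apply the inequality to each real coordinate, and from now on let $\lesssim$ also hide a factor $d^c$. This gives
$$
\mathbb E_sW^p_{s,s+(\tau\wedge j)}\lesssim Z_s^p+\mathbb E_s(\tau\wedge j)^{p/2}.\tag{10}
$$

**Recursion over levels.** Let $\pi_k=\mathbb P_s(\tau>S_k)$. For $k\ge k_0$, Lemma 4 shows that $\tau>S_{k+1}$ implies one of two events:

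- $\tau>S_k$ and (G1) fails;
- $\tau>S_{k-1}$ and (G2) fails.

We bound the first by Markov's inequality and (10). For the second, condition on $\mathcal F_{s+S_{k-1}}$ and apply Lemma 5 to each of the $k$ windows, which is allowed because $S_k-S_{k-1}>n$. We obtain
$$
\pi_{k+1}\lesssim S_k^{-p}\Big(Z_s^p+\sum_{j<k}\pi_jS_{j+1}^{p/2}\Big)+kK_k^{-2}\pi_{k-1}.\tag{11}
$$

The series $\sum_jL_j^{-q'}S_{j+1}^{p/2}$ converges because $q'>p/2$. Each of $\log S_k$ and $\log L_{k\pm1}$ is $k^3+O(k^2)$. Therefore
$$
L_{k+1}^{q'}\big(S_k^{-p}+kK_k^{-2}L_{k-1}^{-q'}\big)\le2^{-k^{5/2}}\tag{12}
$$
for all $k$ above a constant depending on $p$ and $q$.

Choose $k_1\ge k_0$ above that constant, and large enough that $2^{-k_1^{5/2}}$ absorbs both the factor hidden in (11) and one plus the sum of the series. It can be taken polynomial in $h_*,m,d,\log\sigma$. With $\Xi_0=L_{k_1}^p$, we claim that
$$
\pi_k\le\Xi_0Z_s^pL_k^{-q'}\qquad\text{for all }k .
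$$
For $k\le k_1$ the right side is at least one. For larger $k$ the claim follows by induction from (11) and (12).

If $S_k\le j<S_{k+1}$, then $\mathbb P_s(\tau>j)\le\pi_k$ and $1+j\le k^2L_k$. Hence
$$
\mathbb P_s(\tau>j)\lesssim\Xi_0Z_s^p(1+j)^{-q}.
$$
Also $\mathbb E_s\tau^{p/2}\le\sum_k\pi_kS_{k+1}^{p/2}\lesssim\Xi_0Z_s^p$. Together with (10), this proves the first two claims.

**The start of a cycle.** Put $a_t=\mathbb E[Z_t^p\mathbf 1\{\tau_t>0\}]$, so that $a_0\lesssim1$. For $t\ge1$, the event $\{\tau_t>0\}$ is the disjoint union of the events $\{\tau_{t-j}=j\}$ over $2\le j\le t$. On such an event, the stopping rule gives
$$
\mu_{t-1}\le\max\{Y_k:L_k\le j\}=j^{o(1)} .
$$
In particular $\mu_{t-1}^p\lesssim j^\beta$, where $\beta=(q-1)/2$. For any integer $j_1\ge1$, the first claim now yields
$$
a_t\lesssim j_1^\beta+\Xi_0\sum_{j_1<j\le t}j^{\beta-q}a_{t-j}\lesssim j_1^\beta+\Xi_0j_1^{-\beta}\max_{s<t}a_s .
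$$
Take the least $j_1$ for which the coefficient of the maximum, including the hidden factor, is at most $1/2$. Induction on $t$ gives $\sup_ta_t\lesssim\Xi_0$. All three claims thus hold with some $\Xi\lesssim\Xi_0$. ∎

### C.5 Proof of Theorem 2

**Observable systems.** Choose $q\in(r\nu+1,p)$, and note that $r<p$. Put $\ell=j+1$. By (9) and Lemma 2,
$$
|z_{s+j}|\lesssim\ell^{\nu-1}(\ell+Z_s+W_{s,s+j}),
$$
and so
$$
|z_{s+j}|^r\lesssim\ell^{r\nu}\big(1+\ell^{-p}(Z_s+W_{s,s+j})^p\big).
$$
Multiply by $\mathbf 1\{\tau_s>j\}$ and condition on $\mathcal F_s$. Proposition 1 gives
$$
\mathbb E\big[|z_{s+j}|^r\mathbf 1\{\tau_s>j\}\big]\lesssim\Xi\,\ell^{r\nu-q}\,\mathbb E[Z_s^p\mathbf 1\{\tau_s>0\}]\le\Xi^2\ell^{r\nu-q}.
$$
Each time $t$ lies in exactly one cycle. Hence
$$
\mathbb E|z_t|^r=\sum_{j=0}^t\mathbb E\big[|z_t|^r\mathbf 1\{\tau_{t-j}>j\}\big]\lesssim\Xi^2\sum_{\ell\ge1}\ell^{r\nu-q}<\infty .
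$$
By Lemma 1, $\mathbb E|x_t-z_t|^r\lesssim1$. This proves both assertions for observable systems.

**Detectable systems.** In the Kalman decomposition, the observable component is a stabilizable and observable system with the same inputs and outputs. Its noise satisfies (1) with another $\sigma$. By detectability it contains all Jordan blocks on the unit circle. The previous case therefore bounds its $r$-th moments.

The unobservable component is a strictly stable linear filter of the observable component, the inputs and the noise. Its $r$-th moments are bounded by Minkowski's inequality if $r\ge1$, and by subadditivity of $a\mapsto a^r$ if $r<1$. ∎

### C.6 Proof of Proposition 2

As in C.5, we may assume observability. By Lemma 1 and the hypothesis, there is $c$ such that $W_{s,t}\le c(t-s)^{4/5}$ and every window of residuals has test norm at most $c$. Fix $k\ge k_0$ with $c\le K_k$ and $Y_k+cS_k^{4/5}\le S_k$.

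A cycle that starts with $\mu_{s-1}\le Y_k$ satisfies (G1) and (G2) at level $k$. By Lemma 4 it ends at that level or earlier, so the next cycle starts under the same condition. The first cycle does so too. Every cycle therefore lasts at most $S_{k+1}$ steps, and (9) with Lemmas 1 and 2 bounds the state. The last sentence of the proposition follows from Cauchy–Schwarz. ∎

### C.7 Proof of Proposition 3

Again we may assume observability. Treat $m$ and $d$ as constants. In step 1 there are $2^{O(h^2)}$ choices for the order, the chain lengths, and which chains share an eigenvalue. For each choice, the conditions form $k^{O(1)}$ polynomial equations and inequalities of degree $O(h)$ in $O(h^2)$ real unknowns.

A system of $a$ polynomial conditions of degree at most $b$ in $v$ unknowns can be solved, or found infeasible, in $(ab)^{O(v)}$ operations [3, Chapter 13]. Step 1 thus costs $k^{O(h^2)}=L^{o(1)}$. Step 2 costs $L^{1+o(1)}$. Step 3 costs $O(L^2)$, using running suffix sums at each of the $8L$ roots of unity.

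Spread the cost of step 3 over the $L$ steps that precede it. A time step at level $k$ is then charged $L_k^{1+o(1)}$. If it occurs $j$ steps after the start of its cycle, then $j\ge S_k=L_k^{1-o(1)}$, so the charge is $O((1+j)^{1+\varepsilon})$ for every $\varepsilon>0$. Choose $2+\varepsilon<q<p$. By Proposition 1, the expected charge at any time is at most a constant times $\Xi^2\sum_j(1+j)^{1+\varepsilon-q}$, which is finite. ∎
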